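\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\B{\mathbb B}
\newcommand\R{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\cK{\mathcal K}
\newcommand\cN{\mathcal N}
\newcommand\Ind{\boldsymbol 1}
\newcommand\st{\mathfrak m}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Hessian descent for spherical spin glasses\\ under weak moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixed spherical spin glasses with independent coefficients of mean zero and variance one, whose mixture has radius of convergence greater than one. We assume either that a moment of some order greater than two is uniformly bounded, or that Lindeberg's condition holds and the mixture is entire (for instance, finite). We prove that, outside an event of superexponentially small probability, the Hessian spectrum is close to a semicircular law at every point of the ball simultaneously. This gives the uniform edge bound that Ho obtained under a logarithmic Sobolev inequality, now with the optimal proportion of eigenvalues. A version of Subag's Hessian descent then reaches the same energy as for Gaussian disorder.

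The second set of assumptions is sharp. When the coefficients of each degree are identically distributed, Lindeberg's condition is necessary for the semicircular law. For every mixture that is not entire, the edge bound fails for some i.i.d.\ disorder of finite variance. The main tool is the mean value inequality for the complexified Hamiltonian.
\end{abstract}

\section{Introduction}

The Hessian descent of Subag \cite{Subag} minimizes a spherical spin glass Hamiltonian along a path from the center of the ball to its boundary. Each increment is a direction of nearly minimal curvature, and for Gaussian full-RSB models the endpoint is a near-ground state. The path depends on the disorder. Its analysis therefore rests on a uniform statement: at \emph{every} point of the ball, a positive proportion of the Hessian eigenvalues lies near or below the predicted lower edge. Ho \cite[Theorem~1.1]{Ho} extended this statement from Gaussian coefficients to coefficients satisfying a uniform logarithmic Sobolev inequality. Such coefficients are sub-Gaussian, and they cannot be discrete.

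Both works pass from one point to the whole ball by bounding the derivatives of the Hamiltonian in operator norm. For the $p$-spin term, such bounds require about $2p$ moments, the threshold found by Sawhney and Sellke \cite{SS} for universality of the ground state; see also \cite{Kim}. We show that the uniform statement holds far below this threshold. For a finite mixture with i.i.d.\ coefficients, a finite variance is enough.

More is known at a \emph{deterministic} point. Semicircular limits for contractions of random tensors were proved by Goulart, Couillet and Comon \cite{GCC} for Gaussian entries, and by Au and Garza-Vargas \cite{AGV} for entries with moments of all orders. Bonnin and Imbert \cite{BI} study contractions of heavy-tailed tensors. In their work on complexity, Chen, Lu and Sen \cite[Section~4]{CLS} prove superexponential concentration of spectral statistics of the Hessian at a given point, for sub-Gaussian disorder. To our knowledge, no earlier result controls all points simultaneously under the assumptions below.

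\subsection{Definitions and results}

Write $[N]=\{1,\dots,N\}$, and $x^I=x_{i_1}\cdots x_{i_p}$ for $I=(i_1,\dots,i_p)\in[N]^p$. For each $N$, let $J_I$, $I\in\bigcup_{p\ge2}[N]^p$, be independent real random variables of mean $0$ and variance $1$. Their laws may depend on $N$ and $I$. We put $J^{(p)}=(J_I)_{I\in[N]^p}$. Let $\bm B^N$ and $\bm S^{N-1}$ be the closed ball and the sphere of radius $\sqrt N$ in $\R^N$. The Hamiltonian and its mixture are
\[
H_N(x)=\sum_{p\ge2}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{I\in[N]^p}J_Ix^I,\quad x\in\bm B^N,
\qquad
\xi(z)=\sum_{p\ge2}\gamma_p^2z^p .
\]
Throughout, $\xi$ is nonzero, does not depend on $N$, and has radius of convergence greater than $1$. Degrees with $\gamma_p=0$ are ignored.

Let $\nabla_E^2H_N(x)$ be the Euclidean Hessian and let $\Pi_x$ be the orthogonal projection onto $x^\perp$. As in \cite{Subag,Ho}, we consider $\nabla^2H_N(x)=\Pi_x\nabla_E^2H_N(x)\Pi_x$, whose empirical spectral distribution is denoted by $\mu_{N,x}$. Set
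\[
\rho_x=\norm x^2/N,\qquad \sigma(q)=\xi''(q)^{1/2}.
\]
Let $\nu_s$ be the semicircular law on $[-2s,2s]$, with $\nu_0$ the unit mass at $0$. We metrize weak convergence by
\[
d(\mu,\nu)=\sup\Big\{\Big|\int g\,d\mu-\int g\,d\nu\Big| : g\text{ Lipschitz},\ \norm{g'}_{L^\infty}\le1,\ \norm{g'}_{L^1}\le1\Big\}.
\]
Put $\ell_{N,p}(t)=\max_{I\in[N]^p}\E[J_I^2\Ind_{|J_I|>t}]$. We use two conditions on the disorder.
\begin{enumerate}
\item[(L)] \emph{Lindeberg's condition.} For each $p$ and each $\eta>0$, $\ell_{N,p}(\eta\sqrt N)\to0$ as $N\to\infty$.
\item[(M)] \emph{A moment above two.} For some $\alpha>2$, $\sup_{N,I}\E|J_I|^\alpha<\infty$.
\end{enumerate}
The logarithmic Sobolev condition of \cite{Ho} implies (M), which implies (L). Condition (L) holds whenever the coefficients of each degree have a common law that does not depend on $N$. It also covers diluted disorder taking the values $0$ and $\pm\pi_N^{-1/2}$, provided that $N\pi_N\to\infty$.

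\begin{theorem}[Uniform semicircular law and control on the edge]\label{thm:main}
Suppose that \textup{(M)} holds, or that \textup{(L)} holds and $\xi$ is entire. Let $\varepsilon,A>0$. Then, for all sufficiently large $N$,
\begin{equation}\label{eq:law}
\PP\Big(\forall x\in\bm B^N:\ d\big(\mu_{N,x},\nu_{\sigma(\rho_x)}\big)\le\varepsilon\Big)\ge1-e^{-AN}.
\end{equation}
Moreover, put $\delta_*(\varepsilon)=\nu_1((-\infty,-2+\varepsilon/\sigma(1)])>0$. For every $\delta<\delta_*(\varepsilon)$ and all sufficiently large $N$,
\begin{equation}\label{eq:edge}
\PP\Big(\forall x\in\bm B^N:\ \mu_{N,x}\big((-\infty,-2\sigma(\rho_x)+\varepsilon]\big)\ge\delta\Big)\ge1-e^{-AN}.
\end{equation}
\end{theorem}

The main theorem of \cite{Ho} is \eqref{eq:edge} for log-Sobolev disorder, with some $\delta>0$ and some $A>0$. Applying \eqref{eq:law} at a point of the sphere shows that no $\delta>\delta_*(\varepsilon)$ is possible. The next result shows that both parts of the second hypothesis are needed.

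\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Suppose that, for each $N$ and $p$, the entries of $J^{(p)}$ are identically distributed. If $d(\mu_{N,x},\nu_{\sigma(1)})\to0$ in probability at $x=\sqrt Ne_1$, then \textup{(L)} holds.
\item[\textup{(b)}] There is a symmetric law of variance $1$ with the following property. If all the $J_I$ have this law and $\xi$ is not entire, then for some $\varepsilon>0$, along a subsequence of $N$,
\[
\inf_{x\in\bm S^{N-1}}\mu_{N,x}\big((-\infty,-2\sigma(1)+\varepsilon]\big)\longrightarrow0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

Thus, for an entire mixture with identically distributed coefficients in each degree, the uniform semicircular law is equivalent to (L). Also, the edge bound holds for every fixed i.i.d.\ law of mean $0$ and variance $1$ if and only if $\xi$ is entire.

\subsection{Implications for the Hessian descent algorithm}

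With heavy tails, the third derivatives of $H_N$ can be very large in localized directions, so \eqref{eq:edge} cannot simply be inserted into the proof of \cite{Subag}. We avoid these directions by choosing increments with bounded coordinates.

Fix $\varepsilon>0$ and an integer $m$. Put $\delta=\delta_*(\varepsilon)/2$ and $x_0=0$. For $j=0,\dots,m-1$, do the following.
\begin{enumerate}
\item Take the span of the eigenvectors of $\nabla^2H_N(x_j)$ with eigenvalue at most $-2\sigma(j/m)+\varepsilon$. Let $V_j$ consist of the vectors in this span that are orthogonal to $x_j$ and to the Euclidean gradient of $H_N$ at $x_j$. Stop if $\dim V_j<\delta N$.
\item Choose a vertex $y_j$ of $V_j\cap[-1,1]^N$. Set $v_j=\sqrt N\,y_j/\norm{y_j}$ and $x_{j+1}=x_j+v_j/\sqrt m$.
\end{enumerate}
A vertex can be found by solving at most $N$ linear systems, freezing each coordinate when it reaches $\pm1$, as in Beck and Fiala \cite{BF}.

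Let $E_{\nabla^2}=\int_0^1\sigma(q)\,dq$, and let $-E_\star$ be the limit of $N^{-1}\min_{\bm S^{N-1}}H_N$ for standard Gaussian disorder.

\begin{theorem}\label{thm:alg}
Suppose that \textup{(M)} holds, or that \textup{(L)} holds and $\xi$ is entire. Let $\varepsilon>0$.
\begin{enumerate}
\item[\textup{(a)}] There is $m=m(\xi,\varepsilon)$ such that, with probability tending to one, the algorithm completes all $m$ steps and
\[
x_m\in\bm S^{N-1},\qquad\norm{x_m}_\infty\le\sqrt{m/\delta},\qquad H_N(x_m)/N\le-E_{\nabla^2}+\varepsilon .
\]
\item[\textup{(b)}] For each fixed $L\ge1$, with probability tending to one, every $x\in\bm S^{N-1}$ with $\norm x_\infty\le L$ satisfies $H_N(x)/N\ge-E_\star-\varepsilon$.
\end{enumerate}
\end{theorem}

In the full-RSB case, where $\xi''(q)^{-1/2}$ is concave on $(0,1]$, one has $E_{\nabla^2}=E_\star$ by Chen and Sen \cite{CS}. The output is then nearly optimal among configurations with bounded coordinates. Some restriction of this kind is unavoidable, because a single large coefficient can create a localized state of much lower energy \cite{SS,Kim}. If moreover $\xi$ is a polynomial and the coefficients of degree $p$ have a uniformly bounded moment of some order greater than $2p$, then $N^{-1}\min_{\bm S^{N-1}}H_N\to-E_\star$ in probability, by \cite[Theorem~1.4]{SS} applied to the symmetrized tensors. In that case the output is nearly optimal on the whole sphere.

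\subsection{Proof strategy}

For coefficients of size $o(\sqrt N)$ and finitely many degrees, we follow the scheme of \cite{Subag,Ho}: identify the mean spectrum, prove concentration, and take a union bound over a net. We use the Frobenius norm in place of the operator norm. The mean is found by Lindeberg's replacement method, as in Chatterjee \cite{Cha}, and concentration by the method of Guionnet and Zeitouni \cite{GZ}, which is also used in \cite{CLS}.

The main work is the reduction to this case. We show that, at every point, the discarded part of the Hessian is the sum of a matrix of small rank and a matrix of small Frobenius norm. There are two ingredients.
\begin{enumerate}
\item If a matrix has independent rows $F_i(w)$, then the mean of $\prod_i(1+B\norm{F_i(w)}^2)$ involves only second moments. If the rows are polynomials in $w\in\CC^N$, this product is also subharmonic. Its supremum over a ball is therefore at most $e^{CN}$ times its average over a larger ball. It follows that few rows are large at any point, although which rows are large may depend on the point.
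\item When $\xi$ is not entire, the high degrees need a further argument. We expand the Hamiltonian in the small coordinates of $x$, and apply the same mean value bound to the coefficients of this expansion. Under (M), the large coefficients affect only $O(N/\log N)$ rows.
\end{enumerate}
Regularizing a few rows or columns of a matrix with two moments is an idea of Rebrova and Tikhomirov \cite{RT}, developed further in \cite{RV,Liv}. Replacing a supremum by an average is also the principle behind PAC-Bayesian bounds, which Aden-Ali \cite{AA} applied to sub-Gaussian tensors.

\paragraph{Outline.} Section~\ref{sec:reg} contains the mean value estimate, and Section~\ref{sec:trunc} uses it to truncate the model. Section~\ref{sec:univ} treats the truncated Hessian. Theorems~\ref{thm:main}, \ref{thm:sharp} and \ref{thm:alg} are proved in Sections~\ref{sec:main}, \ref{sec:sharp} and \ref{sec:alg}.

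\subsection{Notation}

The Euclidean norm is $\norm\cdot$, the Frobenius norm is $\norm\cdot_F$, and $\B$ is the closed unit ball of $\R^N$. For a real $N\times N$ matrix $X$, define
\[
D(X)=\inf\Big\{\frac{\rank X_1}{N}+\frac{\norm{X_2}_F}{\sqrt N}:X=X_1+X_2\Big\}.
\]
This quantity is subadditive and continuous. For symmetric $X$, let $\mu_X$ be its empirical spectral distribution. Symmetrizing $X_1$ and $X_2$, and using interlacing and the Hoffman--Wielandt inequality, we get
\begin{equation}\label{eq:dD}
d(\mu_X,\mu_{X'})\le2D(X-X').
\end{equation}

We use three standard facts; see \cite{BLM} for the first two.
\begin{itemize}
\item \emph{Bernstein's inequality.} A sum of independent centered variables, each bounded by $h$ in absolute value and with total variance at most $V$, exceeds $\sqrt{2Vt}+ht$ with probability at most $e^{-t}$.
\item \emph{Talagrand's inequality.} A convex $\Lambda$-Lipschitz function of independent variables bounded by $h$ deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/(h\Lambda)^2)$, where $C,c>0$ are absolute.
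\item \emph{Nets.} Any subset of the unit ball of a norm on $\R^n$ contains a $\theta$-net with at most $(1+2/\theta)^n$ points. The norm of a multilinear map with at most $p$ arguments is at most twice its maximum over arguments in a $1/(2p)$-net of the unit ball. Such a net needs at most $(5p)^n$ points.
\end{itemize}

\section{Regularity of the Hamiltonian}\label{sec:reg}

Put $f(u)=\sum_p\gamma_p\sum_{I\in[N]^p}J_Iu^I$. Then
\[
H_N(\sqrt Nu)=\sqrt Nf(u),\qquad M(u)\coloneqq\nabla_E^2H_N(\sqrt Nu)=N^{-1/2}\nabla_E^2f(u).
\]
The symmetrization of $J^{(p)}$ has expected squared norm $\binom{N+p-1}{p}\le(p+1)^N$. Since $\gamma_p$ decays exponentially, the series for $f$ almost surely converges uniformly on a complex ball of radius greater than $1$. Hence it can be differentiated term by term, with uniform convergence on $\B$.

For an array $c=(c_T)_{T\in[N]^k}$, a vector $v\in\CC^N$ and distinct $a,b\in[k]$, define
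\[
X_{ab}[c](v)_{ij}=\sum_{T:\,t_a=i,\,t_b=j}c_T\prod_{l\ne a,b}v_{t_l},\qquad
F_a[c]=\frac1{\sqrt N}\sum_{b\ne a}X_{ab}[c],\qquad Y[c]=\sum_{a=1}^kF_a[c].
\]
Then $\sqrt N\,Y[c](v)$ is the Hessian of $v\mapsto\sum_Tc_Tv^T$, so $M=\sum_p\gamma_pY[J^{(p)}]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\norm{X_{ab}[c](v)}_F\le\norm c\,\norm v^{k-2}.
\end{equation}
Suppose that the $c_T$ are independent and centered, with $\E|c_T|^2\le s$. Row $i$ of $F_a[c](v)$ involves only those $T$ with $t_a=i$, so the rows of $F_a[c](v)$ are independent. Moreover,
\begin{equation}\label{eq:second}
\E\norm{X_{ab}[c](v)}_F^2\le N^2s\norm v^{2(k-2)},\qquad
\E\norm{F_a[c](v)}_F^2\le Nk^2s\norm v^{2(k-2)}.
\end{equation}

The following proposition replaces the operator norm estimates of \cite{Subag,Ho}. It uses only second moments, and its constant does not depend on the degrees of the polynomials.

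\begin{proposition}\label{prop:rows}
Let $R>1$, $B\ge16$ and $A\ge1$. For finitely many $k\ge2$ and all $a\in[k]$, let $F_{k,a}$ be a random $N\times N$ matrix whose entries are real polynomials in $N$ variables. Suppose that, for each $w\in\CC^N$ with $\norm w\le R$,
\begin{enumerate}
\item[\textup{(i)}] the families $(F_{k,a}(w))_{a\in[k]}$ are independent as $k$ varies;
\item[\textup{(ii)}] each $F_{k,a}(w)$ has independent rows, and $\E\norm{F_{k,a}(w)}_F^2\le Ns_k$.
\end{enumerate}
If $\sum_kB^ks_k\le1$, then, with $C_R$ depending only on $R$,
\[
\PP\Big(\sup_{u\in\B}D\Big(\sum_{k,a}F_{k,a}(u)\Big)>\frac{C_RA}{\log B}\Big)\le e^{-AN}.
\]
\end{proposition}

We first isolate the analytic step.

\begin{lemma}\label{lem:mean}
Let $G_1,\dots,G_n$ be random polynomial maps from $\CC^N$ to complex Euclidean spaces. Let $\alpha,\theta_1,\dots,\theta_n>0$, and put $\Phi(w)=\prod_j(1+\norm{G_j(w)}^\alpha)^{\theta_j}$. For $0<R_0<R$,
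\[
\E\sup_{\norm w\le R_0}\Phi(w)\le\Big(\frac R{R-R_0}\Big)^{2N}\sup_{\norm w\le R}\E\Phi(w).
\]
\end{lemma}

\begin{proof}
We may discard any $G_j$ that vanishes identically. Each remaining $\log\norm{G_j}$ is plurisubharmonic. This property is preserved by positive linear combinations, and by composition with the increasing convex functions $y\mapsto\log(1+e^{\alpha y})$ and $y\mapsto e^y$. Hence $\Phi$ is plurisubharmonic, and in particular subharmonic on $\R^{2N}$.

For $\norm w\le R_0$, the value $\Phi(w)$ is therefore at most the average of $\Phi$ over the ball of radius $R-R_0$ about $w$. As $\Phi\ge0$, this is at most $(R/(R-R_0))^{2N}$ times the average over $\{\norm w\le R\}$. Take the supremum and then the expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rows}]
Let $F_{k,a,i}$ be row $i$ of $F_{k,a}$, and set
\[
\Psi_{k,a}(w)=\prod_{i=1}^N\big(1+B^k\norm{F_{k,a,i}(w)}^2\big),\qquad
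\Phi(w)=\prod_k\prod_{a=1}^k\Psi_{k,a}(w)^{1/k}.
\]
For $\norm w\le R$, assumption (ii) gives $\E\Psi_{k,a}(w)\le\exp(NB^ks_k)$. Independence in $k$ and H\"older's inequality in $a$ then give $\E\Phi(w)\le e^N$. Put $A'=A+1+2\log(R/(R-1))$. By Lemma~\ref{lem:mean} and Markov's inequality, $\sup_\B\log\Phi\le A'N$ with probability at least $1-e^{-AN}$.

Work on this event and fix $u\in\B$. A triple $(k,a,i)$ with $\norm{F_{k,a,i}(u)}>B^{-k/4}$ contributes at least $\frac12\log B$ to $\log\Phi(u)$. There are thus at most $2A'N/\log B$ such triples, and the corresponding rows add up to a matrix of at most this rank. The remaining rows add up to a matrix of Frobenius norm at most
\[
\sqrt N\sum_{k\ge2}kB^{-k/4}\le6\sqrt N\,B^{-1/2}.
\]
Therefore $D(\sum_{k,a}F_{k,a}(u))\le(2A'+6)/\log B$.
\end{proof}

\section{Truncation of the Hamiltonian}\label{sec:trunc}

Write $M=M^{\le P}+M^{>P}$, according to whether the degree $p$ is at most $P$ or greater than $P$. We first truncate the coefficients of $M^{\le P}$.

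\begin{lemma}\label{lem:trunc}
Assume \textup{(L)} and fix $P$. There are $\eta_N\to0$ and independent variables $\tilde J_I$ of mean $0$ and variance $1$, with $|\tilde J_I|\le\eta_N\sqrt N$, such that $\tilde M=\sum_{p\le P}\gamma_pY[\tilde J^{(p)}]$ satisfies, for all $\varepsilon>0$, $A\ge1$ and all large $N$,
\[
\PP\Big(\sup_{u\in\B}D\big(M^{\le P}(u)-\tilde M(u)\big)>\varepsilon\Big)\le e^{-AN}.
\]
\end{lemma}

\begin{proof}
Choose $\eta_N\to0$ so slowly that $\ell_N\coloneqq\max_{p\le P}\ell_{N,p}(\eta_N\sqrt N/4)\to0$. Let $J_I'$ be the variable $J_I\Ind_{|J_I|\le\eta_N\sqrt N/4}$ minus its mean. Then $\norm{J_I-J_I'}_{L^2}\le\sqrt{\ell_N}$. For large $N$, the variable $\tilde J_I=J_I'/\norm{J_I'}_{L^2}$ is bounded by $\eta_N\sqrt N$, and $\E(J_I-\tilde J_I)^2\le4\ell_N$.

Apply Proposition~\ref{prop:rows} with $R=2$ and $F_{p,a}=\gamma_pF_a[J^{(p)}-\tilde J^{(p)}]$, choosing $B$ so that $C_RA/\log B\le\varepsilon$. By \eqref{eq:second} we may take $s_p=O(\ell_N)$, so $\sum_{p\le P}B^ps_p\le1$ for large $N$.
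\end{proof}

The rest of the section removes the high degrees.

\begin{proposition}\label{prop:tail}
Suppose that $\xi$ is entire or that \textup{(M)} holds. For $\varepsilon>0$ and $A\ge1$, there is $P_0$ such that, for every $P\ge P_0$ and all large $N$,
\[
\PP\Big(\sup_{u\in\B}D\big(M^{>P}(u)\big)>\varepsilon\Big)\le e^{-AN}.
\]
\end{proposition}

By uniform convergence and Fatou's lemma, it suffices to prove this for the finite sums $M^{P,Q}=\sum_{P<p\le Q}\gamma_pY[J^{(p)}]$, with thresholds for $P$ and $N$ that do not depend on $Q$.

\subsection{Proof of Proposition~\ref{prop:tail} for entire mixtures}

Take $R=2$, and choose $B\ge16$ with $C_RA/\log B\le\varepsilon$. By \eqref{eq:second}, the matrices $F_{p,a}=\gamma_pF_a[J^{(p)}]$ satisfy (i) and (ii) of Proposition~\ref{prop:rows} with $s_p=p^2\gamma_p^24^p$. Since $\xi$ is entire, $\sum_{p>P}B^ps_p\le1$ for all large $P$. The proposition then gives the claim. \qed

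\subsection{Proof of Proposition~\ref{prop:tail} under Condition (M)}

Fix $r>1$ with $\xi(r)<\infty$. Fix also real numbers $R_0,R,\beta,\kappa$ and an integer $k_0$ such that
\[
1<R_0<R<\sqrt r,\qquad\frac1\alpha<\beta<\kappa<\frac12,\qquad(\kappa-\beta)k_0\ge6 .
\]
Put $\tau=\sum_{p>P}\gamma_p^2r^p$, which tends to $0$ as $P\to\infty$, and assume $\tau\le1$. Constants in this proof may depend on $A$, on the moment bound and on the parameters just fixed. They do not depend on $N,P,Q$, or on the $k$ and $S$ introduced below.

\paragraph{Expansion in the small coordinates.}
For $S\subset[N]$, let $w_S$ be $w$ with the coordinates outside $S$ set to zero. For $T\in(S^c)^k$, let $\mathcal I_p(T)$ be the set of $I\in[N]^p$ that reduce to $T$ when their entries in $S$ are deleted. Define
\[
c_T(w)=\sum_{P<p\le Q}\gamma_p\sum_{I\in\mathcal I_p(T)}J_I\prod_{l:\,i_l\in S}w_{i_l},\qquad w\in\CC^N.
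\]
Set $c_T=0$ if $T$ has an entry in $S$, and write $c^{(k)}=(c_T)_{T\in[N]^k}$. The part of $f(u)$ with degrees in $(P,Q]$ equals $\sum_{k\ge0}\sum_{T\in(S^c)^k}c_T(u)u^T$, and $c_T(u)$ depends only on $u_S$. Hence setting the rows and columns of $M^{P,Q}(u)$ indexed by $S$ to zero gives the matrix
\begin{equation}\label{eq:block}
\sum_{k=2}^QY_k(u),\qquad Y_k(u)\coloneqq Y[c^{(k)}(u)](u_{S^c}).
\end{equation}

For fixed $S$, different tuples $T$, of any lengths, use disjoint sets of coefficients. The $c_T$ are therefore independent and centered. For $T\in(S^c)^k$ and $q=\norm{w_S}^2<r$,
\begin{equation}\label{eq:Vk}
V_k(w)\coloneqq\E|c_T(w)|^2=\sum_{P<p\le Q,\ p\ge k}\gamma_p^2\binom pkq^{p-k}\le\tau(r-q)^{-k},
\end{equation}
because $\binom pkq^{p-k}(r-q)^k\le r^p$. If $u\in\B$ and $q=\norm{u_S}^2$, then $\norm{u_{S^c}}^2\le1-q\le(r-q)/r$. Thus
\begin{equation}\label{eq:Vreal}
V_k(u)\norm{u_{S^c}}^{2(k-2)}\le C\tau r^{-k},\qquad u\in\B .
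\end{equation}

\paragraph{Step 1: the terms with $k<k_0$.}
Apply Proposition~\ref{prop:rows} to $F_{k,a}(w)=F_a[c^{(k)}(w)](w_{S^c})$, $2\le k<k_0$, with $A+2$ in place of $A$. By \eqref{eq:second} and \eqref{eq:Vk}, we may take $s_k=\tau k^2R^{2k}(r-R^2)^{-k}$. First choose $B$ large, and then $P$ so large that $\sum_{k<k_0}B^ks_k\le1$. A union bound over the $2^N$ sets $S$ shows that, with probability at least $1-e^{-(A+1)N}$,
\begin{equation}\label{eq:step1}
D\Big(\sum_{2\le k<k_0}Y_k(u)\Big)\le\frac\varepsilon2\qquad\text{for all $S$ and all }u\in\B .
\end{equation}

\paragraph{Step 2: large coefficients with $k\ge k_0$.}
By the Marcinkiewicz--Zygmund and Minkowski inequalities, (M) and \eqref{eq:Vk} give
\begin{equation}\label{eq:alpha}
\E|c_T(w)|^\alpha\le CV_k(w)^{\alpha/2}\le C_1^k,\qquad\norm w\le R .
\end{equation}
Hence, for $\norm w\le R$, the product
\[
\Phi_S(w)=\prod_{k=k_0}^Q\ \prod_{T\in(S^c)^k}\big(1+(2C_1N)^{-k}|c_T(w)|^\alpha\big)
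\]
has mean at most $\exp(\sum_{k\ge1}2^{-k})=e$. By Lemma~\ref{lem:mean} and a union bound, there is $C_2$ such that the event
\[
\Omega=\big\{\log\Phi_S(w)\le C_2N\text{ for all $S$ and all $w\in\CC^N$ with }\norm w\le R_0\big\}
\]
has probability at least $1-e^{-(A+1)N}$.

For $u\in\B$ and $T$ of length $k\ge k_0$, let $\hat c_T(u)$ be the point of $[-N^{\beta k},N^{\beta k}]$ nearest to $c_T(u)$. Define $\hat Y_k$ as in \eqref{eq:block}, with $\hat c$ in place of $c$. A tuple with $\hat c_T(u)\ne c_T(u)$ contributes at least $k\log(N^{\alpha\beta-1}/(2C_1))$ to $\log\Phi_S(u)$. Since $\alpha\beta>1$, on $\Omega$ the lengths of all such tuples add up to at most $CN/\log N$, for large $N$. Row $i$ of $Y_k(u)-\hat Y_k(u)$ vanishes unless $i$ occurs in one of these tuples. So on $\Omega$,
\begin{equation}\label{eq:step2}
\rank\sum_{k\ge k_0}\big(Y_k(u)-\hat Y_k(u)\big)\le\frac{CN}{\log N}\qquad\text{for all $S$ and all }u\in\B .
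\end{equation}

We also need a crude continuity bound. On $\Omega$ we have $|c_T(w)|\le e^{CkN}$ for $\norm w\le R_0$. By Cauchy's estimate, after increasing $C$, the functions $c_T$ and $\hat c_T$ are $e^{CkN}$-Lipschitz on $\B$. For given $S,k,a,b$, abbreviate
\[
X(u)=X_{ab}[\hat c^{(k)}(u)](u_{S^c}).
\]
The entries of this matrix contain at most $N^k$ terms in total. Hence there is $C_3$ such that, on $\Omega$,
\begin{equation}\label{eq:crude}
\norm{X(u)-X(u')}_F\le2^{-k}\qquad\text{whenever }u,u'\in\B,\ \norm{u-u'}\le e^{-C_3kN}.
\end{equation}

\paragraph{Step 3: the remaining terms.}
Let $U_S=\{u\in\B:|u_i|\le N^{-\kappa}\text{ for }i\notin S\}$. Fix $S$, $k\ge k_0$, $a\ne b$ and $u\in U_S$. We do not condition on $\Omega$ here. By \eqref{eq:alpha},
\[
|\E\hat c_T(u)|\le\E\big[|c_T(u)|\Ind_{|c_T(u)|>N^{\beta k}}\big]\le C_1^kN^{-(\alpha-1)\beta k}\le C_1^kN^{-(1-\beta)k}.
\]
Thus \eqref{eq:CS} gives $\norm{\E X(u)}_F\le(C_1N^{\beta-1/2})^k\le2^{-k}$ for large $N$.

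Let $\Theta$ be a real matrix with $\norm\Theta_F\le1$. Then
\[
\langle\Theta,X(u)-\E X(u)\rangle=\sum_{T\in(S^c)^k}\big(\hat c_T(u)-\E\hat c_T(u)\big)\,\Theta_{t_at_b}\prod_{l\ne a,b}u_{t_l}
\]
is a sum of independent centered variables. Its variance is at most $C\tau r^{-k}$ by \eqref{eq:Vreal}. By the choice of $k_0$, for large $N$ each summand is bounded by
\[
2N^{\beta k-\kappa(k-2)}\le2N^{1-(\kappa-\beta)k}\le2^{1-k}N^{-2}.
\]
Apply Bernstein's inequality with $t=C_4kN^2$ to every $\Theta$ in a $1/2$-net of the Frobenius unit ball. Outside an event of probability $5^{N^2}e^{-C_4kN^2}$, we obtain
\begin{equation}\label{eq:Xbound}
\norm{X(u)}_F\le Ck\big(\sqrt\tau\,r^{-k/2}N+2^{-k}\big),
\end{equation}
where $C$ depends on $C_4$. Now take a union bound over $S,k,a,b$ and over an $e^{-C_3kN}$-net of $U_S$. If $C_4$ is large enough, the total failure probability is at most
\[
2^N\sum_{k\ge k_0}k^2\big(3e^{C_3kN}\big)^N5^{N^2}e^{-C_4kN^2}\le e^{-N^2}.
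\]
On $\Omega$, the bound \eqref{eq:crude} extends \eqref{eq:Xbound} from the net to all of $U_S$. Summing over $a,b,k$, we find that on $\Omega$, outside an event of probability $e^{-N^2}$,
\begin{equation}\label{eq:step3}
\frac1{\sqrt N}\Big\lVert\sum_{k\ge k_0}\hat Y_k(u)\Big\rVert_F\le C\big(\sqrt\tau+N^{-1}\big)\qquad\text{for all $S$ and all }u\in U_S .
\end{equation}

\paragraph{Conclusion.}
Given $u\in\B$, take $S=\{i:|u_i|>N^{-\kappa}\}$. Then $u\in U_S$ and $|S|\le N^{2\kappa}$. The matrix \eqref{eq:block} differs from $M^{P,Q}(u)$ by a matrix of rank at most $2|S|$. By \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, with probability at least $1-2e^{-(A+1)N}-e^{-N^2}$,
\[
\sup_{u\in\B}D\big(M^{P,Q}(u)\big)\le2N^{2\kappa-1}+\frac\varepsilon2+\frac C{\log N}+C\big(\sqrt\tau+N^{-1}\big).
\]
This is at most $\varepsilon$ when $P$ and $N$ are large, uniformly in $Q$. \qed

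\section{Spectral universality for the truncated Hessian}\label{sec:univ}

Fix $P$, let $\tilde M$ be as in Lemma~\ref{lem:trunc}, and put $\sigma_P(q)=(\sum_{p\le P}\gamma_p^2p(p-1)q^{p-2})^{1/2}$. Constants in this section may depend on $\xi$ and $P$.

\begin{proposition}\label{prop:univ}
For all $\varepsilon,A>0$ and all large $N$,
\[
\PP\Big(\sup_{u\in\B}d\big(\mu_{\tilde M(u)},\nu_{\sigma_P(\norm u^2)}\big)>\varepsilon\Big)\le e^{-AN}.
\]
\end{proposition}

For $\operatorname{Im}z>0$, write $\st_\mu(z)=\int(y-z)^{-1}\mu(dy)$, and set
\[
\Delta_z(u)=\st_{\mu_{\tilde M(u)}}(z)-\st_{\nu_{\sigma_P(\norm u^2)}}(z).
\]
The proof uses a bound at one point and a continuity estimate.

\begin{lemma}\label{lem:point}
For fixed $z$ and $t,A>0$, and all large $N$, we have $\sup_{u\in\B}\PP(|\Delta_z(u)|>t)\le e^{-AN}$.
\end{lemma}

\begin{proof}
We first show that $\E\Delta_z(u)\to0$ uniformly in $u$. Write $\tilde M(u)=\sum_I\tilde J_IW_I$, with deterministic symmetric matrices $W_I$. By \eqref{eq:CS} and \eqref{eq:second},
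\[
\max_I\norm{W_I}_F\le CN^{-1/2},\qquad\sum_I\norm{W_I}_F^2=\E\norm{\tilde M(u)}_F^2\le CN .
\]
Let $G=(\tilde M(u)-z)^{-1}$. The third derivative of $N^{-1}\Tr G$ in $\tilde J_I$ is $-6N^{-1}\Tr[(GW_I)^3G]$. Its modulus is at most $6N^{-1}(\operatorname{Im}z)^{-4}\norm{W_I}_F^3$, for all values of the coefficients. Also, $\E|\tilde J_I|^3\le\eta_N\sqrt N$. Replace the $\tilde J_I$ one at a time by standard Gaussians. Since the first two moments match, Taylor's formula shows that $\E\Delta_z(u)$ changes by at most
\[
\frac{C_z}N\big(\eta_N\sqrt N+2\big)\sum_I\norm{W_I}_F^3\le C_z'\big(\eta_N+N^{-1/2}\big).
\]
For Gaussian coefficients, rotation invariance lets us take $u=\sqrt q\,e_1$. Deleting the first row and column then leaves $\sigma_P(q)$ times a GOE matrix of size $N-1$ with off-diagonal variance $1/N$. Wigner's theorem and interlacing give $\E\Delta_z(u)\to0$. The convergence is uniform because $\sigma_P(q)\le\sigma(1)$.

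For concentration, note that the real and imaginary parts of $y\mapsto(y-z)^{-1}$ have integrable second derivatives. Each is therefore a difference of two convex Lipschitz functions. If $g$ is convex and Lipschitz, then $N^{-1}\Tr g(\tilde M(u))$ is a convex function of $\tilde J$, by Klein's lemma \cite[Lemma~1.2]{GZ}. It is $C_g/N$-Lipschitz, by the Hoffman--Wielandt inequality and \eqref{eq:CS}. Talagrand's inequality gives
\[
\PP\big(|\Delta_z(u)-\E\Delta_z(u)|>t/2\big)\le C\exp\big(-c_zt^2N/\eta_N^2\big).
\]
The lemma follows since $\eta_N\to0$.
\end{proof}

\begin{lemma}\label{lem:lip}
There is $C$ such that, for every $A>0$ and all large $N$, with probability at least $1-e^{-AN}$,
\[
\norm{\tilde M(u)-\tilde M(u')}_F\le C\sqrt N\norm{u-u'}\qquad\text{for all }u,u'\in\B .
\]
\end{lemma}

\begin{proof}
The term $p=2$ does not depend on $u$. Fix $3\le p\le P$ and $a\ne b$. Using a different vector in each of the $p-2$ positions other than $a,b$, we extend $X_{ab}[\tilde J^{(p)}]$ to a multilinear map $\mathcal X$.

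For fixed arguments in $\B$, the computations behind \eqref{eq:CS} and \eqref{eq:second} show that $\norm{\mathcal X}_F$ is a convex $1$-Lipschitz function of $\tilde J^{(p)}$ with mean at most $N$. By Talagrand's inequality, it exceeds $2N$ with probability at most $Ce^{-cN/\eta_N^2}$. Take a union bound over the at most $(5p)^{pN}$ tuples from a $1/(2p)$-net, and over $p,a,b$. For large $N$, with probability at least $1-e^{-AN}$, all these multilinear maps have norm at most $4N$. Changing one argument at a time gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
There are $t>0$ and a finite set $\mathcal Z$ in the upper half-plane such that, for every probability measure $\mu$ and every $s\in[0,\sigma(1)]$,
\[
\max_{z\in\mathcal Z}|\st_\mu(z)-\st_{\nu_s}(z)|\le2t\quad\Longrightarrow\quad d(\mu,\nu_s)\le\varepsilon .
\]
Indeed, otherwise there would be $\mu_n$ and $s_n\to s$ with $d(\mu_n,\nu_{s_n})>\varepsilon$ and $\st_{\mu_n}\to\st_{\nu_s}$ on a countable dense set. This contradicts the continuity theorem for Stieltjes transforms.

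On the event of Lemma~\ref{lem:lip}, the functions $\Delta_z$, $z\in\mathcal Z$, have a deterministic modulus of continuity on $\B$ that does not depend on $N$. So there is a fixed $\theta\in(0,1)$ such that they vary by at most $t$ over distances at most $\theta$. Apply Lemma~\ref{lem:point} to each $z\in\mathcal Z$ and to each of the at most $(3/\theta)^N$ points of a $\theta$-net. Since the exponent in both lemmas is arbitrary, a union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Condition (L) holds under either hypothesis. Choose $P$ so large that $\sup_{[0,1]}|\sigma-\sigma_P|\le\varepsilon/8$ and that Proposition~\ref{prop:tail} applies with parameters $\varepsilon/8$ and $A+1$. For $x=\sqrt Nu$, the matrices $\nabla^2H_N(x)$ and $M(u)$ differ by a matrix of rank at most $2$. Also, $d(\nu_s,\nu_{s'})\le|s-s'|$. By \eqref{eq:dD},
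\[
d\big(\mu_{N,x},\nu_{\sigma(\rho_x)}\big)\le\frac4N+2D\big(M^{>P}(u)\big)+2D\big(M^{\le P}(u)-\tilde M(u)\big)+d\big(\mu_{\tilde M(u)},\nu_{\sigma_P(\rho_x)}\big)+\frac\varepsilon8 .
\]
Lemma~\ref{lem:trunc} and Propositions~\ref{prop:tail} and \ref{prop:univ}, each with parameters $\varepsilon/8$ and $A+1$, now give \eqref{eq:law}.

For \eqref{eq:edge}, choose $h\in(0,\min\{1,\varepsilon\})$ with $\delta_*(\varepsilon-h)>\delta$. Given $x$, put $s=\sigma(\rho_x)\le\sigma(1)$. Let $g$ equal $1$ to the left of $-2s+\varepsilon-h$, equal $0$ to the right of $-2s+\varepsilon$, and be affine in between. Then $hg$ is admissible in the definition of $d$, and $\int g\,d\nu_s\ge\delta_*(\varepsilon-h)$. Hence
\[
\mu_{N,x}\big((-\infty,-2s+\varepsilon]\big)\ge\int g\,d\mu_{N,x}\ge\delta_*(\varepsilon-h)-h^{-1}d(\mu_{N,x},\nu_s).
\]
It remains to apply \eqref{eq:law} with accuracy $h(\delta_*(\varepsilon-h)-\delta)$. \qed

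\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

\subsection{Necessity of Lindeberg's condition}

At $x=\sqrt Ne_1$ the Hessian is a Wigner matrix. For such matrices the necessity of Lindeberg's condition goes back to Girko \cite{Gir}; we include a short proof in our setting.

Let $n=N-1$. Form $W$ from $M(e_1)/\sigma(1)$ by deleting the first row and column and setting the diagonal to zero. The entries of $W$ above the diagonal are i.i.d., with mean $0$ and variance $1/N$. The removed diagonal has expected squared norm $O(1)$, so the assumption gives $\mu_W\to\nu_1$ in probability.

Let $\chi(y)$ be the point of $[-2,2]$ nearest to $y$. We have $(y-\chi(y))^2\le y^2-\chi(y)^2$. Moreover, $\E\int y^2\,d\mu_W\le1$ and $\E\int\chi^2\,d\mu_W\to1$. Therefore $\E\norm{W-\chi(W)}_F^2=o(N)$, where $\chi(W)$ is defined by functional calculus. The entries of $\chi(W)$ lie in $[-2,2]$, so $|W_{ij}-\chi(W_{ij})|\le|W_{ij}-\chi(W)_{ij}|$. It follows that the matrix with entries $W^\circ_{ij}=\chi(W_{ij})-\E\chi(W_{ij})$ satisfies
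\begin{equation}\label{eq:circ}
N\,\E(W_{12}-W_{12}^\circ)^2\to0 .
\end{equation}
In particular, $\mu_{W^\circ}\to\nu_1$ in probability and $N\E(W_{12}^\circ)^2\to1$.

For $l\ge2$ we have $\E|W_{12}^\circ|^l\le4^{l-2}/N$. A closed walk with $e$ distinct edges visits at most $e+1$ vertices, so expanding the trace gives $\E\Tr(W^\circ)^6=O(N)$. By uniform integrability, the quantity
\[
\E\int y^4\,d\mu_{W^\circ}=(n-1)\E(W_{12}^\circ)^4+2(n-1)(n-2)\big(\E(W_{12}^\circ)^2\big)^2
\]
tends to $\int y^4\,d\nu_1=2$. Hence $N\E(W_{12}^\circ)^4\to0$. Together with \eqref{eq:circ}, this gives $N\E(|W_{12}|-\eta)_+^2\to0$ for every $\eta>0$.

Fix $p$ with $\gamma_p\ne0$. For a suitable $I\in[N]^p$, the entry $W_{12}$ is the sum of $\gamma_pJ_I/(\sigma(1)\sqrt N)$ and an independent centered variable. Jensen's inequality therefore gives $\E(|J_I|-\eta\sqrt N)_+^2\to0$ for every $\eta>0$. Since $y^2\Ind_{|y|>2t}\le4(|y|-t)_+^2$, Condition (L) follows. \qed

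\subsection{Failure of the edge bound when the mixture is not entire}

We show that a single monomial, of degree proportional to $N$, can send a fixed proportion of the eigenvalues to $+\infty$. The lower edge of the remaining spectrum then moves inward.

Take a density proportional to $|y|^{-3}(\log|y|)^{-2}\Ind_{|y|\ge2}$, and rescale it to have variance $1$. This law is symmetric, and $\PP(J_I\le-t)\ge c(t\log t)^{-2}$ for large $t$. By symmetry we may assume that all $\gamma_p\ge0$. Since $\xi$ is not entire, there is $r\ge1$ with $\gamma_p^2\ge r^{-p}$ for infinitely many $p$. Fix an integer $K\ge16r$, let $p\to\infty$ through these values, and put
\[
N=Kp,\qquad t=(N/4)^{p/2}.
\]

At least $(N/2)^p$ tuples in $[N]^p$ have distinct entries. The expected number of them with $J_I\le-t$ is at least $c2^p/(p\log N)^2$, which tends to infinity. By independence, such a tuple exists with probability tending to one. Let $I_0$ be the first in lexicographic order, let $S$ be its set of entries, and put $u=p^{-1/2}\Ind_S$. Writing $\Pi^S$ for the coordinate projection onto $S$, we have
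\[
M(u)=M_0+\lambda\big(\Pi^S-\Ind_S\Ind_S^\intercal\big),\qquad
\lambda=\frac{\gamma_p|J_{I_0}|}{\sqrt N\,p^{(p-2)/2}}\ge\frac1{\sqrt N}\Big(\frac K{4r}\Big)^{p/2}\ge\frac{2^p}{\sqrt N},
\]
where $M_0$ collects all coefficients other than $J_{I_0}$.

Condition on $I_0$ and $J_{I_0}$. The other coefficients remain independent. Some of those of degree $p$ are now conditioned on the event $J_I>-t$, which has probability at least $1-t^{-2}$. The matrix $M_0$ involves only tuples with at most two entries outside $S$, and at most $N^2p^p$ of these have length $p$. The conditioning therefore changes the law of $M_0$ in total variation by at most
\[
N^2p^pt^{-2}=N^2(4/K)^p\longrightarrow0 .
\]
We may thus regard $S$ as deterministic and the coefficients in $M_0$ as i.i.d. By \eqref{eq:second}, $\E\norm{M_0}_F^2=O(N)$, so $\norm{M_0}_{op}\le N$ with probability tending to one.

Let $W$ be the $S^c\times S^c$ block of $M_0$. Its entries above the diagonal are independent and centered, with variance $\sigma(1)^2/N$. Its diagonal has expected squared norm $O(1)$. The variables $NW_{ij}^2$ are uniformly integrable. To see this, split each $J_I$ into a bounded centered variable and a centered remainder of small variance. The first part contributes to $\sqrt NW_{ij}$ a sum with bounded fourth moment, and the second contributes a sum of small variance. Pastur's theorem, that Wigner matrices satisfying Lindeberg's condition obey the semicircular law \cite[Theorem~2.9]{BS}, now gives
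\[
\mu_W\to\nu_{s}\quad\text{in probability},\qquad s=(1-1/K)^{1/2}\sigma(1).
\]

For $y\in\R^N$, the bound $\norm{M_0}_{op}\le N$ implies
\[
\langle y,M_0y\rangle\ge\langle y_{S^c},Wy_{S^c}\rangle-(N+N^3)\norm{y_S}^2-N^{-1}\norm{y_{S^c}}^2 .
\]
For large $p$ we have $\lambda\ge N+N^3$. So, with $W$ extended by zeros, $M_0+\lambda\Pi^S\succeq W-N^{-1}\mathrm{Id}$. Put $\varepsilon=\sigma(1)-s$, so that $-2\sigma(1)+\varepsilon<-2s$. Then the proportion of eigenvalues of $M_0+\lambda\Pi^S$ in $(-\infty,-2\sigma(1)+\varepsilon]$ tends to $0$ in probability. The same holds for $\nabla^2H_N(\sqrt Nu)$, which differs from this matrix by a matrix of rank at most $3$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

For $L\ge1$, let $\cK_L=\{x\in\bm B^N:\norm x_\infty\le L\}$. This set is the unit ball of a norm, and nets in this section refer to that norm. Put
\[
Z_p=\frac1{N^{(p+1)/2}}\sup_{x^1,\dots,x^p\in\cK_L}\Big|\sum_{I\in[N]^p}J_I\,x^1_{i_1}\cdots x^p_{i_p}\Big| .
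\]
We need a bound on $Z_p$ whose leading term does not depend on $L$, because $L$ will grow with the number of steps.

\begin{lemma}\label{lem:Z}
Under the hypotheses of Theorem~\ref{thm:alg}, for each fixed $L\ge1$,
\[
\sum_p|\gamma_p|\,p^3\,(Z_p-16p^2)_+\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Put $t_p=N^{(p-1)/2}L^{-p}$. Write $J_I=J_I'+J_I''$, where $J_I'$ is $J_I\Ind_{|J_I|\le t_p}$ minus its mean. Define $Z_p'$ and $Z_p''$ from these arrays, so that $Z_p\le Z_p'+Z_p''$.

For fixed arguments in $\cK_L$, the sum $N^{-(p-1)/2}\sum_IJ_I'x^1_{i_1}\cdots x^p_{i_p}$ has variance at most $N$ and summands bounded by $2$. By Bernstein's inequality with $t=3p^2N$, its absolute value exceeds $8p^2N$ with probability at most $2e^{-3p^2N}$. There are at most $(5p)^{pN}\le e^{2p^2N}$ tuples from a $1/(2p)$-net. Hence $\PP(Z_p'>16p^2)\le2e^{-p^2N}$, and the sum of these probabilities over $p$ tends to $0$.

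To bound $Z_p''$, enlarge $\cK_L$ to $[-L,L]^N$. The supremum is then attained at one of $2^{pN}$ tuples of vertices. Symmetrization and the maximal inequality for Rademacher sums give
\[
\E Z_p''\le\frac{C\sqrt{pN}\,L^p}{N^{(p+1)/2}}\ \E\Big(\sum_{I\in[N]^p}(J_I'')^2\Big)^{1/2}\le C\sqrt p\,L^p\,\ell_{N,p}(t_p)^{1/2}.
\]
It remains to check that $\sum_p|\gamma_p|p^4L^p\ell_{N,p}(t_p)^{1/2}\to0$. If $\xi$ is entire, this follows from (L) and dominated convergence, since $t_p\ge L^{-p}\sqrt N$ and $\ell_{N,p}\le1$. Under (M), we have $\ell_{N,p}(t)\le Ct^{2-\alpha}$. As $t_p\ge(N^{1/4}/L)^p$, we get $L^p\ell_{N,p}(t_p)^{1/2}\le C\theta_N^p$ with $\theta_N=L(LN^{-1/4})^{(\alpha-2)/2}\to0$, which again suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}\textup{(a)}]
Let $C_\xi=1+16\sum_p|\gamma_p|p^5$. Choose $m$ such that
\[
\frac1m\sum_{j=0}^{m-1}\sigma(j/m)\ge E_{\nabla^2}-\frac\varepsilon4,\qquad\frac{C_\xi}{\sqrt m}\le\frac\varepsilon4,
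\]
and then put $L=\sqrt{m/\delta}$. By Lemma~\ref{lem:Z}, with probability tending to one,
\begin{equation}\label{eq:third}
|\partial_v^3H_N(x)|\le N\sum_p|\gamma_p|p^3Z_p\le C_\xi N\qquad\text{for all }x,v\in\cK_L .
\end{equation}
We work on this event and on the event in \eqref{eq:edge}, with $3\delta/2$ in place of $\delta$.

Since $v_j\perp x_j$, induction gives $\rho_{x_j}=j/m$. Thus $\dim V_j\ge\frac32\delta N-2\ge\delta N$ for large $N$, and the algorithm does not stop. A vertex of $V_j\cap[-1,1]^N$ has at least $\dim V_j$ coordinates equal to $\pm1$. Hence $\norm{y_j}^2\ge\delta N$ and $\norm{v_j}_\infty\le\delta^{-1/2}$. All the $v_j$ and $x_j$ therefore lie in the convex set $\cK_L$.

The first derivative of $H_N$ at $x_j$ in the direction $v_j$ vanishes. The second is $\langle v_j,\nabla^2H_N(x_j)v_j\rangle\le(-2\sigma(j/m)+\varepsilon)N$. Taylor's formula and \eqref{eq:third} give
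\[
\frac{H_N(x_{j+1})-H_N(x_j)}N\le\frac1m\Big(-\sigma(j/m)+\frac\varepsilon2\Big)+\frac{C_\xi}{m^{3/2}}.
\]
Summing over $j$ and using $H_N(0)=0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}\textup{(b)}]
We use the replacement argument for Ising models from \cite{CH,Cha}. Let $\Sigma=\bm S^{N-1}\cap\cK_L$. For Gaussian disorder, $\min_\Sigma H_N\ge\min_{\bm S^{N-1}}H_N=-(E_\star+o(1))N$ in probability. So it suffices to show that replacing $J$ by Gaussian disorder changes $N^{-1}\min_\Sigma H_N$ by a quantity tending to $0$ in probability.

Fix $\theta>0$, and let $H_N^{\le P}$ be the sum of the terms of degree at most $P$. On $\cK_L$ we have $|H_N-H_N^{\le P}|\le N\sum_{p>P}|\gamma_p|Z_p$. Also, $H_N$ is Lipschitz on $\cK_L$, for the norm of $\cK_L$, with constant $N\sum_pp|\gamma_p|Z_p$. Lemma~\ref{lem:Z} applies to both disorders. It yields a fixed $P$ and a deterministic net $\cN\subset\Sigma$ with $|\cN|\le e^{CN}$ such that, for both, $|\min_\Sigma H_N-\min_\cN H_N^{\le P}|\le\theta N$ with probability tending to one. With $\vartheta=C/\theta$, the latter minimum is within $\theta N$ of
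\[
\mathcal F=-\frac1\vartheta\log\sum_{x\in\cN}e^{-\vartheta H_N^{\le P}(x)}.
\]

For $I\in[N]^p$, $p\le P$, put $a_I=N^{-(p-1)/2}$. Then $a_I\le N^{-1/2}$ and $\sum_Ia_I^2=O(N)$. Since $\cN\subset[-L,L]^N$, the $l$-th derivative of $\mathcal F$ in $J_I$ is $O(a_I^l)$ for $l=1,2,3$. The Efron--Stein inequality gives $\operatorname{Var}\mathcal F=O(N)$ for both disorders. Now replace the $J_I$ one at a time by Gaussians. By Taylor's formula, for every $\eta>0$, the mean of $\mathcal F$ changes by at most
\[
C'\sum_Ia_I^2\Big(\E\big[J_I^2\min\{1,a_I|J_I|\}\big]+a_I\Big)\le C''N\Big(\eta+\max_{p\le P}\ell_{N,p}(\eta\sqrt N)+N^{-1/2}\Big).
\]
By (L), the change is $o(N)$. Since $\theta$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
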